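# SHORT PERIODS, NOT CAPACITY: WHAT LIMITS ISOTROPIC NEURAL OPERATORS ON ORDER-ZERO TARGETS

Claude

*Autonomous unpublished manuscript*

## Abstract

An isotropic neural operator alternates pointwise maps with radial convolutions and receives no positional input. For targets whose symbol depends only on direction, such as the elastic Green's operator and the Stokes projection, recent work gives an error floor for linear models. It also observes that trained nonlinear models improve on this floor by at most 4%. We determine the exact floor for nonlinear networks of any width and depth, on every flat torus, for isotropic Gaussian inputs whose correlation range tends to zero.

First, we prove a lower bound for networks of receptive radius $r$, provided no period of the torus has length exactly $2r$. They cannot beat the average of the target symbol over the orthogonal symmetries of the periods shorter than $2r$. Second, we come arbitrarily close to this bound with networks whose size and kernels do not depend on the correlation range. The floor is therefore a staircase in $r$, and the linear floor is its first step. For planar elasticity with equal Lamé constants, the relative squared error stays at $4/13$ on a hexagonal cell, falls to $3/13$ on a square cell, and falls to zero on a generic one. Third, on cubic grids with unrestricted receptive field, we find the floor at finite resolution and approach it with network size independent of the resolution. There, nonlinearity gains nothing on the Stokes projection.

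## 1 Introduction

The Eshelby–Green operator of homogenization and the Leray projector of incompressible flow are Fourier multipliers of order zero:

$$\widehat{T_\sigma u}(k)=\sigma(n_k)\hat u(k),\qquad n_k=k/|k|.\tag{1}$$

The layers of an isotropic neural operator (Bosch et al., 2026) have the opposite structure, since their symbols depend only on $|k|$. The paper *Direction, not bandwidth* (Anonymous, 2026; hereafter DNB) quantifies this mismatch. A linear model that applies the angular mean $\langle\sigma\rangle$ has relative squared error $R_\sigma=\|\sigma-\langle\sigma\rangle\|^2/\|\sigma\|^2$.

The theory of DNB does not cover nonlinear networks, and its measurements leave a puzzle. A trained nonlinear isotropic network stops at the linear floor on the Leray projector, with error $0.7077$ against $1/\sqrt2$. On two elastic targets it goes below the floor, by 2.4% and 4.0%. How far below can it go, and why should the targets differ?

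The answer depends on the periodic cell. A network with a small receptive field sees a rotation-invariant patch of noise and cannot distinguish any direction. When the receptive field becomes wide enough to contain a point together with its periodic copy, that period becomes detectable. We show that radial layers can use it as a reference direction at arbitrarily high frequency. Only the symmetries of the detectable periods continue to limit the error.

For the Gaussian inputs of §2, we obtain the following.

- We prove a lower bound, uniform over all widths, depths and weights, that depends only on the target and the periods shorter than twice the receptive radius (§3). Below half the shortest period it equals $R_\sigma$, which extends the isotropic floor of DNB to nonlinear networks.
- We match the bound with a construction that has at most $d$ spectral layers in dimension $d$ (§4). This determines the limiting error at every radius that is not half the length of a period.
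- We evaluate the floors for the standard planar targets, and we determine the floor on finite cubic grids (§5).

## 2 Isotropic networks

Let $d\ge2$ and let $\Lambda\subset\mathbb R^d$ be a full-rank lattice, whose nonzero elements we call *periods*. The torus $\mathbb T=\mathbb R^d/\Lambda$ has volume $|\mathbb T|$. Its wavevectors are the $k$ with $k\cdot\Lambda\subset2\pi\mathbb Z$. Norms and Fourier coefficients on $\mathbb T$ and $\mathbb S^{d-1}$ use normalized measure. On $\mathbb R^d$ we write $\hat f(\eta)=\int f(x)e^{-i\eta\cdot x}dx$, and $B_s$ is the open ball of radius $s$. Matrix norms are Frobenius norms.

**Targets.** The symbol $\sigma:\mathbb S^{d-1}\to\mathbb R^{c\times c}$ is continuous, even and nowhere zero. The operator $T_\sigma$ is given by (1) and annihilates constants.

**Definition 1 (Isotropic network).** *An isotropic network is a finite composition of pointwise maps $v(x)\mapsto F(v(x))$ and spectral layers $v\mapsto\kappa*v$. Here $\kappa$ is a matrix of real, radial, compactly supported distributions on $\mathbb R^d$. Either all pointwise maps are smooth, or they are continuous and all kernels are finite measures. The* reach *of the network is the sum of the support radii of its spectral layers.*

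Channel counts are arbitrary, and Dirac kernels supply skip connections. As in DNB, the components of a tensor field are treated as ordinary channels, on which rotations do not act.

**Inputs.** Fix a radial $\rho\in C_c^\infty(B_1)$ with $\rho(0)=1$ and $\hat\rho\ge0$. The input $u=u_h$ is the centered Gaussian field with $c$ independent channels, each with covariance

$$\sum_{\lambda\in\Lambda}\rho\big((x-y+\lambda)/h\big).\tag{2}$$

It is smooth and has spectrum $p_k=h^d\hat\rho(hk)/|\mathbb T|$. As the correlation range $h$ tends to zero, its energy moves to high frequency. By convergence of Riemann sums,

$$\sum_kp_kf(hk)\longrightarrow\int f\,d\mu,\qquad d\mu=(2\pi)^{-d}\hat\rho(\eta)\,d\eta,\tag{3}$$

for every bounded $f$ that is continuous away from the origin. The measure $\mu$ is a rotation-invariant probability measure. As in Theorem 4 of DNB, the error of a network $\Psi$ is

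$$\mathcal E_h(\Psi)=\frac{\mathbb E\|\Psi(u)-T_\sigma u\|^2}{\mathbb E\|T_\sigma u\|^2}.$$

By (3), the denominator tends to $\|\sigma\|^2_{L^2(\mathbb S^{d-1})}$.

**Definition 2 (Short periods).** *For $r>0$ put*

$$S_r=\{\lambda\in\Lambda:0<|\lambda|<2r\},\qquad G_r=\{g\in O(d):gS_r=S_r\}.$$

*Call $r$* regular *if no period has length $2r$. For a closed subgroup $G\subset O(d)$ with Haar probability measure $dg$, put*

$$\sigma^G(n)=\int_G\sigma(gn)\,dg,\qquad R_\sigma(G)=\frac{\|\sigma-\sigma^G\|^2_{L^2(\mathbb S^{d-1})}}{\|\sigma\|^2_{L^2(\mathbb S^{d-1})}}.$$

The group $G_r$ shrinks as $r$ grows. For small $r$ it is $O(d)$, and $R_\sigma(O(d))=R_\sigma$. Once $S_r$ generates $\Lambda$, it is the point group of the lattice.

## 3 What an isotropic network cannot do

Proofs are collected in Appendix A.

**Lemma 3 (Local symmetry).** *Let $r$ be regular. There are $r'>r$ and $h_0>0$ such that, for $h\le h_0$, the law of $u_h|_{B_{r'}}$ is invariant under $u\mapsto u\circ g$ for every $g\in G_r$.*

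The elements of $G_r$ need not be symmetries of the torus. It suffices that they preserve the law of what one output point sees.

**Theorem 4 (Nonlinear angular gap).** *For every regular $r$,*

$$\liminf_{h\to0}\ \inf_{\operatorname{reach}(\Psi)\le r}\mathcal E_h(\Psi)\ \ge\ R_\sigma(G_r).$$

The infimum is inside the limit, so the width, depth, activations and weights may all depend on $h$.

**Corollary 5 (Gains do not transfer to large cells).** *Fix one network with Lipschitz pointwise maps whose kernels are radial finite measures, not necessarily compactly supported. Apply it on $\mathbb R^d/m\Lambda$ to inputs of correlation range $1$. As $m\to\infty$, the lower limit of its relative squared error is at least $R_\sigma$.*

This covers the Gaussian-basis GELU networks of Bosch et al. (2026), evaluated in the continuum.

**Proposition 6 (Linear networks stay on the first step).** *Let $\Psi_h$ be linear isotropic networks whose reaches and end-to-end symbols are bounded uniformly in $h$. Then $\liminf_{h\to0}\mathcal E_h(\Psi_h)\ge R_\sigma$.*

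## 4 A directional layer built from radial ones

**Theorem 7 (The gap is attained).** *For every $r>0$ and $\varepsilon>0$ there are isotropic networks $\Psi_h$ of reach at most $r$ with*

$$\limsup_{h\to0}\mathcal E_h(\Psi_h)\le R_\sigma(G_r)+\varepsilon.$$

*They have at most $d$ spectral layers, and at most two if $S_r$ spans $\mathbb R^d$. Their pointwise maps are polynomials. They depend on $h$ only through one scalar gain $h^{-d/2}$ in the first pointwise map. The polynomials can be replaced by GELU networks whose weights depend on $h$ but whose width and depth do not.*

Theorems 4 and 7 give our main result. For every lattice and every regular $r$,

$$\boxed{\ \lim_{h\to0}\ \inf_{\operatorname{reach}(\Psi)\le r}\mathcal E_h(\Psi)=R_\sigma(G_r).\ }\tag{4}$$

The construction has three steps. Throughout, fix $0<r_0<r$ such that every element of $S_r$ is shorter than $2r_0$.

**Probes that detect the periods.** The network first turns its input into smooth auxiliary fields with prescribed correlations. For a random function $K$ on $\mathbb T\times\mathbb T$, write $[K]_m=(\mathbb E\|K\|_{C^m}^m)^{1/m}$.

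**Definition 8 (Realizable correlation).** *A* probe network *is a polynomial isotropic network whose first spectral layer has radius at most $r_0$ and whose later kernels are supported at the origin. It may depend on $h$ only through the gain in Theorem 7. A real function $C\in C^\infty(\mathbb T)$ is* realizable with $j$ layers *if, for all $m$ and $\varepsilon>0$, some probe network with at most $j$ spectral layers has outputs $\phi_i,\psi_i$ satisfying*

$$\limsup_{h\to0}\Big[\sum_i\psi_i(x)\phi_i(y)-C(x-y)\Big]_m\le\varepsilon.$$

**Lemma 9 (Probes).**

*(a) The functions realizable with $j$ layers form a closed subalgebra of $C^\infty(\mathbb T)$ containing $1$. Their Laplacians are realizable with $j+1$ layers.*

*(b) For every real radial $F\in C_c^\infty(B_{2r_0})$, the periodization $\sum_{\lambda\in\Lambda}F(z+\lambda)$ is realizable with one layer.*

Near $z=0$, the periodization contains a term for each short period. These terms make it anisotropic at arbitrarily small scales.

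**An echo that reads direction.** A wave packet with wavevector $k$ travels in direction $n_k$. We propagate the input for a short time $t$, multiply by a probe, and propagate back. The packet returns carrying the value of the probe at distance $t$ along its own direction.

To do this with real, compactly supported kernels, put

$$f_1(s)=\cos(ts),\qquad f_2(s)=\sin(ts)\cdot\frac2\pi\int_0^{ts}\frac{\sin\tau}{\tau}\,d\tau,$$

and let $f_l(|\nabla|)$ be the multiplier with symbol $f_l(|k|)$. The *echo layer* is

$$Av=\sum_i\sum_{l=1}^2\psi_i\cdot f_l(|\nabla|)\big(\phi_i\cdot f_l(|\nabla|)v\big).\tag{5}$$

For $n\in\mathbb S^{d-1}$, write $C_t(n)=\frac12\big(C(tn)+C(-tn)\big)$.

**Lemma 10 (Echo).** *Let $C$ be realizable with $j\ge1$ layers, let $0<2t\le r_0$, and let $v$ be a channel of $u_h$. For every $\varepsilon>0$, the probes can be chosen so that*

$$\limsup_{h\to0}\mathbb E\|Av-T_{C_t}v\|^2\le\varepsilon.$$

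*The resulting network has at most $j+1$ spectral layers and reach at most $r_0+2t$.*

**Echoes supply every invariant symbol.** Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}S_r$. Let $\mathcal A$ be the algebra of functions on the sphere generated by $1$, by $|\Pi n|^2$, and by the power sums $P_L(n)=\sum_{\lambda\in S_r}(\lambda\cdot n)^L$.

**Lemma 11 (Invariants).**

*(a) For every $P\in\mathcal A$ there are an integer $L$ and a function $C$ such that $t^{-L}C_t\to P$ uniformly as $t\to0$. The function $C$ is realizable with $d-1$ layers, and with one layer if $V=\mathbb R^d$.*

*(b) Every continuous $G_r$-invariant function on the sphere is an $L^2$ limit of elements of $\mathcal A$.*

Because $t$ can be arbitrarily small, almost all of the reach goes to the probes. This is why the thresholds in the upper and lower bounds coincide.

## 5 Consequences for the standard targets

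### 5.1 The floor depends on the cell

Let $d=2$ and $n=(\cos\vartheta,\sin\vartheta)$. The Leray symbol is

$$I-n\otimes n=\frac12\begin{pmatrix}1-\cos2\vartheta&-\sin2\vartheta\\-\sin2\vartheta&1+\cos2\vartheta\end{pmatrix}.$$

Each of its two nonconstant harmonics carries $1/4$ of its energy.

With both Lamé constants equal to $1$, the Eshelby–Green symbol has eigenvalue $1/3$ on $n\otimes n$, eigenvalue $1/2$ on $\operatorname{sym}(n\otimes n^\perp)$, and eigenvalue $0$ on $n^\perp\otimes n^\perp$. In the orthonormal basis of one hydrostatic and two deviatoric strains,

$$\hat\Gamma^0(n)=\frac16\begin{pmatrix}1&\cos2\vartheta&\sin2\vartheta\\\cos2\vartheta&2-\cos4\vartheta&-\sin4\vartheta\\\sin2\vartheta&-\sin4\vartheta&2+\cos4\vartheta\end{pmatrix}.\tag{6}$$

Each of its four nonconstant harmonics carries $1/13$ of its energy.

Rotating $n$ conjugates either symbol by an orthogonal matrix. We may therefore place a mirror axis of $G_r$, if there is one, at $\vartheta=0$. Adding the energies of the non-invariant harmonics gives Table 1.

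*Table 1: Limiting relative squared errors from (4), with square roots in parentheses.*

| $G_r$ | Invariant harmonics in (6) | Elastic | Leray |
|---|---|---|---|
| $O(2)$ | none | $4/13$ (0.555) | $1/2$ (0.707) |
| hexagonal | none | $4/13$ (0.555) | $1/2$ (0.707) |
| square | $\cos4\vartheta$ | $3/13$ (0.480) | $1/2$ (0.707) |
| rectangular | $\cos2\vartheta,\ \cos4\vartheta$ | $2/13$ (0.392) | $1/4$ (0.500) |
| $\{\pm I\}$ | all | $0$ | $0$ |

For example, let $\Lambda$ be generated by $(1,0)$ and $(0.1,1.1)$. The elastic floor is $4/13$ for $r<1/2$. It is $2/13$ for $1/2<r<\sqrt{1.22}/2\approx0.552$, and zero beyond that. A generic lattice in any dimension has point group $\{\pm I\}$, so its floor vanishes at finite reach for every target in §2.

### 5.2 Finite grids

The experiments of DNB use a cubic grid with $N^d$ points, with $N$ even. Represent frequencies by $k\in\mathbb Z^d$ with $|k|_\infty\le N/2$. A *grid-isotropic network* composes measurable pointwise maps with multipliers given by arbitrary real matrix functions of $|k|$. Its reach is unrestricted.

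Let $G_\square$ be the group of signed permutation matrices. The input is a centered stationary Gaussian field with independent channels and a common $G_\square$-invariant spectrum $p_k$. We assume $p_k=p(|k|)>0$ for $0<|k|\le2d+1$. This includes the power laws of DNB, without their per-sample normalization. Following DNB, $T_\sigma$ keeps only the modes $0<|k|_\infty<N/2$. Write $\langle\cdot\rangle_p$ for the $p$-weighted mean over those modes, and $\mathcal E$ for the relative squared error.

**Theorem 12 (Exact floor on a grid).** *Put $R_{\sigma,p}=\langle\|\sigma-\sigma^{G_\square}\|^2\rangle_p/\langle\|\sigma\|^2\rangle_p$. Consider all even $N\ge4d+4$ and all spectra $p$ as above.*

*(a) Every grid-isotropic network satisfies*

$$\mathcal E(\Psi)=R_{\sigma,p}+\frac{\mathbb E\|\Psi(u)-T_{\sigma^{G_\square}}u\|^2}{\mathbb E\|T_\sigma u\|^2}.$$

*(b) For every $\varepsilon>0$, some grid-isotropic GELU network has $\mathcal E(\Psi)\le R_{\sigma,p}+\varepsilon$. Its width and depth depend only on $\sigma$ and $\varepsilon$. Its weights and radial symbols may depend on $N$ and $p$.*

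For the Leray projector, $\sigma^{G_\square}=(1-1/d)I$ and $R_{\sigma,p}=1/d$. No grid-isotropic network has relative root-mean-square error below $1/\sqrt d$. The value $0.7077$ measured in DNB is thus at the nonlinear floor.

For the elastic symbol (6),

$$R_{\sigma,p}=\frac{3-\langle\cos8\vartheta\rangle_p}{13}.$$

With equidistributed directions, the error floor is $\sqrt{3/13}$, which is 13.4% below $\sqrt{4/13}$. For $p_k=1/|k|$ on the full frequency square, as $N\to\infty$,

$$\langle\cos8\vartheta\rangle_p\to\frac{\int_0^{\pi/4}\cos8\vartheta\sec\vartheta\,d\vartheta}{\int_0^{\pi/4}\sec\vartheta\,d\vartheta}\approx0.022,$$

and the error floor tends to about $0.479$. DNB measures $0.5402$ at $N=64$. Symmetry thus permits a gain on the elastic target and forbids one on the Leray target, in agreement with the measurements.

We do not claim that the trained networks use our construction. On a finite grid even a linear radial symbol can gain something, because the directions within one shell are unevenly distributed.

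## 6 Related work

**Isotropic spectral layers.** The closest work is DNB, which identifies the angular variance and leaves nonlinear networks to experiment. Bosch et al. (2026) use radial symbols to transfer operators between periodic cells. Their framework also permits anisotropic symbols, to which our bounds do not apply. DiffusionNet (Sharp et al., 2022) supplements radial filters with gradient features to obtain directional ones. Our construction derives direction from the periods alone.

**Symmetry, locality and random features.** Group averaging as an orthogonal projection is standard (Elesedy & Zaidi, 2021), and Theorem 12(a) is an instance of it. Loukas (2020) uses locality to prove depth lower bounds for graph networks, including for cycle detection. Random node features make graph networks universal on graphs of bounded size (Abboud et al., 2021; Gonon et al., 2026). Kanatsoulis & Ribeiro (2022) extract closed-path counts from filtered white noise, and our probes use the same principle. Najafgholizadeh & Afsharchi (2026) study approximation limits of spectral graph networks on periodic lattices. We know of no earlier exact nonlinear error as a function of receptive radius, or of its attainment with size independent of the input scale.

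**Analysis and invariant theory.** The echo layer is an elementary case of Egorov's theorem (Egorov, 1969). Lemma 9(b) is related to decompositions of radial functions into convolutions with half the support radius (Ehm et al., 2004). Generating invariants through products and Laplacians is the idea behind the Laplacian algebras of Mendes & Radeschi (2020). We prove the versions needed here directly.

## 7 Limitations and conclusion

Formula (4) is asymptotic and concerns Gaussian inputs. We give no rate in $h$ or $\varepsilon$, and we do not determine the value at a jump. The upper bounds use freely chosen radial symbols and possibly large weights. They do not show that training finds these networks, or that a small fixed radial basis contains them. On grids we treat only unrestricted reach. Positional inputs and anisotropic mode tables lie outside the class.

Within this scope, the isotropic floor of DNB holds for all nonlinear networks whose reach is below half the shortest period. Past that radius, the achievable improvement is the energy of the nonconstant harmonics that are invariant under the symmetries of the short periods. Depending on the cell, this can be none of the floor or all of it.

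## References

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

Anonymous. Direction, not bandwidth: What limits spectral neural operators. Manuscript under review for ICLR 2027, 2026.

N. Bosch, N. F. Schmitz, and M. F. Herbst. Euclidean Fourier neural operators. arXiv:2608.28425, 2026.

Yu. V. Egorov. The canonical transformations of pseudodifferential operators. *Uspekhi Mat. Nauk*, 24(5), 1969.

W. Ehm, T. Gneiting, and D. Richards. Convolution roots of radial positive definite functions with compact support. *Trans. Amer. Math. Soc.*, 356, 2004.

B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.

L. Gonon, T. Meyer-Brandis, and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

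C. I. Kanatsoulis and A. Ribeiro. Representation power of graph neural networks: Improved expressivity via algebraic analysis. arXiv:2205.09801, 2022.

A. Loukas. What graph neural networks cannot learn: Depth vs width. *ICLR*, 2020.

R. A. E. Mendes and M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *Geom. Funct. Anal.*, 30, 2020.

A. Najafgholizadeh and M. Afsharchi. Approximation limits of spectral graph neural networks on periodic lattices. arXiv:2610.22713, 2026.

N. Sharp, S. Attaiki, K. Crane, and M. Ovsjanikov. DiffusionNet: Discretization agnostic learning on surfaces. *ACM Trans. Graph.*, 41(3), 2022.

## A Proofs and supporting results

### A.1 Proofs of the main-text results

**Proof of Lemma 3.** Since $r$ is regular, we can choose $r'>r$ and $h_0>0$ so that no period has length in $[2r,2r'+h_0]$. For $x,y\in B_{r'}$ and $h\le h_0$, a term of (2) is nonzero only if $|\lambda|<2r'+h$. Thus only $\lambda\in S_r\cup\{0\}$ contribute. The group $G_r$ permutes this set and $\rho$ is radial, so the covariance is unchanged by $(x,y)\mapsto(gx,gy)$. The covariance determines the Gaussian law. ∎

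**Proof of Theorem 4.** Write $G=G_r$ and take $r'$ from Lemma 3. Put $X=\Psi(u)(0)$ and $Y=T_\sigma u(0)$. By stationarity, the numerator of $\mathcal E_h$ is $\mathbb E|X-Y|^2$. We may assume that $X$ is square integrable.

The network also acts on nonperiodic smooth functions on $\mathbb R^d$, where it commutes with $O(d)$. Its value at $0$ depends only on the input in $B_{r'}$. Hence $X$ is an $O(d)$-invariant function of $u|_{B_{r'}}$.

Let $\kappa\in C_c^\infty(\mathbb R^d;\mathbb R^{c\times c})$ be even with zero $G$-average, and put

$$Z=\int\kappa(y)u(hy)\,dy=\sum_k\hat\kappa(hk)\hat u(k).$$

For small $h$, the variable $Z$ also depends only on $u|_{B_{r'}}$. Lemma 3 gives $\mathbb E[X\cdot Z(u)]=\mathbb E[X\cdot Z(u\circ g)]$ for $g\in G$. Averaging over $g$ gives $\mathbb E[X\cdot Z]=0$.

Suppose $\|\hat\kappa\|_{L^2(\mu)}\ne0$. Cauchy–Schwarz and (3) yield

$$\mathbb E|X-Y|^2\ge\frac{(\mathbb E[(Y-X)\cdot Z])^2}{\mathbb E|Z|^2}
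=\frac{\big(\sum_{k\ne0}p_k\langle\sigma(n_k),\hat\kappa(hk)\rangle\big)^2}{\sum_kp_k\|\hat\kappa(hk)\|^2}
\longrightarrow\frac{\langle\sigma,\hat\kappa\rangle_{L^2(\mu)}^2}{\|\hat\kappa\|_{L^2(\mu)}^2}.\tag{7}$$

Here $\sigma$ is extended to be constant on rays. Neither the quotient of sums nor the threshold on $h$ depends on $\Psi$.

Fourier transforms of real even test functions are dense among real even Schwartz functions, and hence in the real even part of $L^2(\mu)$. Subtracting the $G$-average is an orthogonal projection on $L^2(\mu)$ and commutes with the Fourier transform. So we may let $\hat\kappa\to\sigma-\sigma^G$ in $L^2(\mu)$.

If $\sigma=\sigma^G$, there is nothing to prove. Otherwise the last expression in (7) tends to $\|\sigma-\sigma^G\|^2$. Dividing by $\|\sigma\|^2$ finishes the proof. ∎

**Proof of Corollary 5.** Every intermediate field is stationary. On stationary fields, convolution with a measure of total variation $\delta$ has norm at most $\delta$ for the norm $(\mathbb E|v(0)|^2)^{1/2}$. Lipschitz pointwise maps are Lipschitz for this norm as well. By induction over the layers, restricting all kernels to a sufficiently large ball changes the output by at most $\varepsilon$ in this norm, uniformly in $m$.

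Now rescale space by $h=1/m$. The input becomes $u_h$ on $\mathbb R^d/\Lambda$, the target keeps its symbol, and the truncated network has reach $O(h)$. Apply Theorem 4 with $r$ below half the shortest period, and let $\varepsilon\to0$. ∎

**Proof of Proposition 6.** Repeat the proof of Theorem 4 with $G=O(d)$. It suffices to show that $\mathbb E[X\cdot Z]\to0$. Let $a_h(|k|)$ be the symbol of $\Psi_h$. Poisson summation gives

$$\mathbb E[X\cdot Z]=\sum_kp_k\langle a_h(|k|),\hat\kappa(hk)\rangle
=\sum_{\lambda\in\Lambda}\int\langle a_h(|\eta|/h),\hat\kappa(\eta)\rangle e^{i\eta\cdot\lambda/h}\,d\mu(\eta).$$

The summand is the value at $\lambda$ of a convolution whose support radius is at most the reach plus $O(h)$. Thus only a fixed finite set of $\lambda$ contributes.

The term $\lambda=0$ vanishes because $\hat\kappa$ has zero spherical means. For $\lambda\ne0$, use polar coordinates. For each $s>0$,

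$$\int_{\mathbb S^{d-1}}\hat\kappa(sn)e^{isn\cdot\lambda/h}\,dn\to0,$$

because the Fourier transform of a smooth density on the sphere vanishes at infinity when $d\ge2$. Since $a_h$ is uniformly bounded, dominated convergence in $s$ applies. ∎

**Proof of Lemma 9.** (a) Constant probes realize $1$. Networks run in parallel realize linear combinations. Closedness follows from the triangle inequality.

For products, take the probes $\phi_i\phi'_{i'}$ and $\psi_i\psi'_{i'}$. Their kernel is the product of the two kernels, and the Leibniz and Cauchy–Schwarz inequalities give $[KK']_m\le c_m[K]_{2m}[K']_{2m}$.

For the Laplacian, replace $\psi_i$ by $\Delta\psi_i$ and use $[\Delta_xK]_m\le c_m[K]_{m+2}$. The kernel of $\Delta$ is radial and supported at the origin.

(b) *Step 1: many white noises from one input.* Let $h$ be below half the shortest period, so that the first channel $u^1(x)$ is standard Gaussian. Let $H_i$ be the normalized Hermite polynomial of degree $2i$. For standard jointly Gaussian $U,U'$, we have $\mathbb E[H_i(U)H_{i'}(U')]=\delta_{ii'}(\mathbb E[UU'])^{2i}$. Fix $M$ and put

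$$\xi_i=h^{-d/2}\Big(\int\rho^{2i}\Big)^{-1/2}H_i(u^1),\qquad 1\le i\le M.$$

These fields are centered, and

$$\mathbb E\big[\hat\xi_i(k)\hat\xi_{i'}(-k')\big]=\frac{\delta_{ii'}\delta_{kk'}}{|\mathbb T|}\,\frac{\int\rho(z)^{2i}\cos(hk\cdot z)\,dz}{\int\rho^{2i}}\longrightarrow\frac{\delta_{ii'}\delta_{kk'}}{|\mathbb T|}.$$

The joint cumulant of $\xi_{i_1}(x_1),\dots,\xi_{i_s}(x_s)$ is $O(h^{-ds/2})$. It vanishes unless the graph joining points at torus distance at most $h$ is connected, since otherwise the variables split into independent groups. The connected configurations have measure $O(h^{d(s-1)})$.

Consequently, cumulants of order $s\ge2$ of the Fourier coefficients are $O(h^{d(s/2-1)})$, uniformly in the frequencies. For fixed $M$, joint moments of each order are therefore bounded uniformly in $h$ and the frequencies. They converge to the moments of $M$ independent Gaussian white noises.

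*Step 2: convolution squares.* Let $a\in C_c^\infty(B_{r_0})$ be real and radial. The periodization $C$ of $a*a$ has Fourier coefficients $\hat a(k)^2/|\mathbb T|$. With $\phi_i=\psi_i=M^{-1/2}a*\xi_i$,

$$\sum_i\psi_i(x)\phi_i(y)-C(x-y)=\sum_{k,k'}\hat a(k)\hat a(k')\,\zeta_{kk'}\,e^{i(k\cdot x-k'\cdot y)},$$

where

$$\zeta_{kk'}=\frac1M\sum_i\hat\xi_i(k)\hat\xi_i(-k')-\frac{\delta_{kk'}}{|\mathbb T|}.$$

Let $m$ be even. By Step 1, $\mathbb E|\zeta_{kk'}|^m$ converges to the corresponding moment of an average of $M$ independent centered variables. That moment is at most $c_mM^{-m/2}$, with $c_m$ independent of $k,k'$ and $M$.

Since $\hat a$ decays rapidly, Minkowski's inequality and dominated convergence over $(k,k')$ bound the upper limit in Definition 8 by $O(M^{-1/2})$. Thus $C$ is realizable with one layer.

*Step 3: all radial functions.* Let $F$ be supported in $B_{2r_1}$ with $r_1<r_0$. Let $f(s)$ be its integral over the hyperplane $x_1=s$. Since $F$ is radial,

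$$\hat F(\eta)=\int_{|s|\le2r_1}f(s)\cos(s|\eta|)\,ds.$$

Take a radial mollifier $b$ of radius less than $r_0-r_1$, and define $\hat a_s(\eta)=\hat b(\eta)\cos(s|\eta|/2)$. Then $a_s$ is the solution of the wave equation at time $s/2$ with initial data $(b,0)$. By finite propagation speed, $a_s\in C_c^\infty(B_{r_0})$ for $|s|\le2r_1$. The double-angle formula gives

$$F*b*b=\int f(s)\,(2a_s*a_s-b*b)\,ds.$$

The Riemann sums of this integral converge in $C^\infty$, and $F*b*b\to F$ in $C^\infty$ as the mollifier shrinks. All supports lie in one compact set, so the periodizations converge too. Step 2 and part (a) finish the proof. ∎

**Proof of Lemma 10.** Both $f_l$ are bounded. The kernel of $f_1(|\nabla|)$ has support radius at most $t$, by finite propagation speed. The identity

$$f_2(s)=\frac1\pi\int_0^t\frac{\cos((t-\tau)s)-\cos((t+\tau)s)}{\tau}\,d\tau$$

has an integrand bounded by $2|s|$, so it holds in tempered distributions with $s=|\eta|$. Hence the kernel of $f_2(|\nabla|)$ has support radius at most $2t$. Compute $f_l(|\nabla|)v$ in the first layer of the probe network, and use one more layer for the outer multiplier in (5). This gives the stated reach and layer count.

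The operator (5) depends only on $K(x,y)=\sum_i\psi_i(x)\phi_i(y)$, and it depends on $K$ linearly. If $K=\sum K_{qq'}e^{i(q\cdot x-q'\cdot y)}$, then

$$A_K=\sum_{q,q'}K_{qq'}\sum_l e^{iq\cdot x}f_l(|\nabla|)\,e^{-iq'\cdot x}f_l(|\nabla|).$$

It follows that $\|A_K\|_{L^2\to L^2}\lesssim\sum|K_{qq'}|\lesssim\|K\|_{C^{2d+2}}$. Write $A_C$ for the operator associated with the kernel $C(x-y)$. Cauchy–Schwarz gives

$$\mathbb E\|(A_K-A_C)v\|^2\lesssim[K-C(x-y)]_{2d+2}^2\,(\mathbb E\|v\|^4)^{1/2}.$$

This step needs no independence between the probes and $v$. For small $h$, Jensen's inequality gives $\mathbb E\|v\|^4\le3$. By Definition 8, we can make the upper limit of the right side arbitrarily small.

The operator $A_C$ is the multiplier with bounded symbol

$$\alpha(k)=\sum_q\hat C(q)\sum_lf_l(|k-q|)f_l(|k|).$$

As $s\to\infty$, we have $f_2(s)-\sin(ts)\to0$. For fixed $q$, we have $|k-q|-|k|+q\cdot n_k\to0$ as $|k|\to\infty$. The inner sum therefore differs from $\cos(tq\cdot n_k)$ by $o(1)$.

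Since $\hat C$ is summable and $\sum_q\hat C(q)\cos(tq\cdot n)=C_t(n)$, we obtain $\alpha(k)-C_t(n_k)\to0$. The $p$-mass of every finite set of modes tends to zero with $h$. Hence $\mathbb E\|A_Cv-T_{C_t}v\|^2\to0$. ∎

**Proof of Lemma 11.** (a) Call a homogeneous polynomial $P$ of degree $L$ *leading* if some realizable $C$ satisfies $C(z)=P(z)+O(|z|^{L+1})$ at the origin. By Lemma 9(a) and Taylor's theorem, leading polynomials are closed under products, under $\Delta$, and under linear combinations of equal degree.

Applying Lemma 9(b) to $|y|^2$ times a narrow radial cutoff at the origin shows that $|z|^2$ is leading.

Next let $s$ be the length of an element of $S_r$, and take $F(y)=(|y|^2-s^2)^L\chi(|y|)$. Here $\chi=1$ near $s$, and $\chi$ is supported in a subinterval of $(0,2r_0)$ containing no other period length. Near the origin, the periodization of $F$ equals

$$\sum_{|\lambda|=s}(2\lambda\cdot z+|z|^2)^L=2^L\sum_{|\lambda|=s}(\lambda\cdot z)^L+O(|z|^{L+1}).$$

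Summing over $s$ shows that $P_L$ is leading, with one layer.

If $V=\mathbb R^d$ or $V=0$, nothing more is needed for $|\Pi z|^2$. Otherwise put $J=\sum_{\lambda\in S_r}\lambda\lambda^\top$ and $Q_j(z)=z^\top J^jz$. Then $Q_1=P_2$, and

$$8Q_{j+1}=\Delta(Q_jQ_1)-2\operatorname{tr}(J^j)Q_1-2\operatorname{tr}(J)Q_j.$$

By induction, $Q_j$ is leading with $j$ layers. The matrix $J$ is invertible on $V$ and zero on $V^\perp$. By Cayley–Hamilton, $\Pi$ is a linear combination of $J,\dots,J^{\dim V}$. So $|\Pi z|^2$ is leading with $\dim V\le d-1$ layers.

Odd power sums vanish because $S_r=-S_r$. After multiplying its terms by powers of $|z|^2$, each $P\in\mathcal A$ is therefore the restriction to the sphere of a leading polynomial of even degree $L$. For the corresponding $C$, we have $t^{-L}C_t=P+O(t)$ uniformly.

(b) Write $S=S_r$. If $S$ is empty, invariant functions are constant. Otherwise define

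$$\Phi(n)=\big(P_1(n),\dots,P_{|S|}(n),|\Pi n|^2\big).$$

We first show that $\Phi$ separates $G_r$-orbits outside a null set.

For a permutation $\pi$ of $S$, let $U_\pi$ be the subspace of those $v\in V$ for which some $v'\in V$ satisfies

$$\lambda\cdot v=\pi(\lambda)\cdot v'\quad\text{for all }\lambda\in S.$$

Since $S$ spans $V$, the vector $v'=A_\pi v$ is unique and linear in $v$. The set $W_\pi=\{v\in U_\pi:|A_\pi v|=|v|\}$ is an algebraic cone. It is therefore either all of $V$ or a null subset of $V$. Let $\mathcal Z$ be the set of unit vectors $n$ such that $\Pi n\in W_\pi$ for some $\pi$ with $W_\pi\ne V$. Then $\mathcal Z$ is a closed null subset of the sphere.

Suppose $n\notin\mathcal Z$ and $\Phi(n)=\Phi(n')$. By Newton's identities, the multisets $\{\lambda\cdot n\}$ and $\{\lambda\cdot n'\}$ agree. Also $|\Pi n|=|\Pi n'|$. Hence, for some $\pi$, we have $\Pi n\in W_\pi$ and $A_\pi\Pi n=\Pi n'$.

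Since $n\notin\mathcal Z$, we have $W_\pi=V$, so $A_\pi$ is orthogonal on $V$. Its defining equations then give $A_\pi\lambda=\pi(\lambda)$. Extend $A_\pi$ by an orthogonal map of $V^\perp$ sending $n-\Pi n$ to $n'-\Pi n'$, which has the same length. The extension lies in $G_r$ and sends $n$ to $n'$.

Now let $\tau$ be continuous and invariant. Choose a compact subset $\Omega$ of the sphere that avoids $\mathcal Z$ and has measure at least $1-\delta$. On $\Omega$, the function $\tau$ is constant on the fibers of $\Phi$. By compactness, $\tau=f\circ\Phi$ there for a continuous $f$ on $\Phi(\Omega)$.

Extend $f$ by Tietze's theorem without increasing its supremum, and approximate it within $\delta$ by a polynomial on $\Phi(\mathbb S^{d-1})$. Composing with $\Phi$ gives an element of $\mathcal A$ within $\delta+2\|\tau\|_\infty\sqrt\delta$ of $\tau$ in $L^2$. ∎

**Proof of Theorem 7.** Fix $\delta>0$. For each entry of the continuous invariant symbol $\sigma^{G_r}$, make the following choices in order.

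1. By Lemma 11(b), choose $P\in\mathcal A$ within $\delta$ of that entry in $L^2$.
2. By Lemma 11(a), choose $C$ and $L$. Then choose $t$ with $2t\le\min(r_0,r-r_0)$ and $\|t^{-L}C_t-P\|_\infty\le\delta$.
3. By Lemma 10, choose probes for which the limiting root-mean-square error is at most $t^L\delta$.

Apply $t^{-L}A$ to the corresponding input channel. Run these $c^2$ networks in parallel, aligning their first and last spectral layers, and sum along matrix rows. The reach is at most $r$. The layer counts follow from Lemmas 10 and 11(a). None of the choices depends on $h$.

By (3) and the triangle inequality,

$$\limsup_{h\to0}\big(\mathbb E\|\Psi_h(u)-T_\sigma u\|^2\big)^{1/2}\le\|\sigma-\sigma^{G_r}\|+3c^2\delta.$$

Take $\delta$ small. The GELU statement follows by applying Lemma 13 below for each $h$. ∎

**Proof of Theorem 12.** (a) The group $G_\square$ acts on grid functions by $U_gu=u\circ g^{-1}$, preserving both the norm and the input law. Thus $\Psi\mapsto U_g^{-1}\Psi U_g$ is a unitary action on maps with $\mathbb E\|\Psi(u)\|^2<\infty$. Its average is an orthogonal projection. This projection fixes every square-integrable grid-isotropic network and sends $T_\sigma$ to $T_{\sigma^{G_\square}}$. The identity is Pythagoras' theorem. If $\Psi$ is not square integrable, both sides are infinite.

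(b) *Step 1: a formula of fixed size.* Choose a $G_\square$-invariant matrix polynomial $\tau$ uniformly close to $\sigma^{G_\square}$ on the sphere. Its entries are symmetric polynomials in $n_1^2,\dots,n_d^2$, hence polynomials in the even power sums of $n$.

For a function $a$ on the grid frequencies, put $(\mathsf Sa)(k)=\sum_{|q|=1}a(k+q)$, with addition modulo $N$. On the kept modes, for even $L$,

$$\sum_j(n_k)_j^L=\frac12\sum_{|q|=1}\Big(\frac{|k+q|^2-|k|^2-1}{2|k|}\Big)^L.$$

By the binomial theorem, this is a sum of $L+1$ products of a radial function with $\mathsf S$ applied to a radial function.

Each Nyquist coordinate of $k$ lowers $\mathsf S(|\cdot|^2)(k)$ by $2N$ from the value $2d(|k|^2+1)$. The number of such coordinates is therefore

$$\nu(k)=\frac{2d(|k|^2+1)-\mathsf S(|\cdot|^2)(k)}{2N}.$$

The indicator of the kept modes is $\mathbf 1_{k\ne0}\prod_{j=1}^d(1-\nu/j)$. Thus every entry of the symbol of $T_\tau$ is built from radial functions by sums, products and $\mathsf S$. The size of this formula does not depend on $N$.

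*Step 2: exact probes.* For $1\le m\le2d+1$, let $w_m$ be the part of $u^1$ on the shell $|k|=m$, divided by $\sqrt{p(m)}$. For $1\le m\le2d$, let $\phi_m$ be the part of $w_mw_{m+1}$ on the shell $|k|=1$. Since $N>4d+2$, no aliased frequency reaches that shell. The joint law of the Fourier coefficients of the $\phi_m$ is therefore independent of $N$ and $p$.

The network computes the Gram matrix $\mathsf G$ of the $\phi_m$ by applying the radial symbol $\mathbf 1_{k=0}$ to their products. Let $D=\det\mathsf G$. It is a polynomial in the Gaussian coefficients of the $w_m$.

This polynomial is not identically zero. To see this, give $w_m$ only the coefficients $z_{m,j}$ at $me_j$ and their conjugates at $-me_j$. Then $\hat\phi_m(e_j)=z_{m+1,j}\overline{z_{m,j}}$. Choosing the $z_{m,j}$ recursively, we can give these products any nonzero values. In particular, we can make the $2d$ vectors $(\hat\phi_m(e_j))_j$ a real basis of $\mathbb C^d$.

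Hence $D\ne0$ almost surely, and the $\phi_m$ form a basis of the real functions on the unit shell. With $\psi=\operatorname{adj}(\mathsf G)\phi$, the formula for the kernel of an orthogonal projection gives

$$\sum_m\psi_m(x)\phi_m(y)=D\sum_{|q|=1}e^{iq\cdot(x-y)}.$$

For the multiplier $T_a$ with any scalar symbol $a$, it follows that

$$\sum_m\psi_m\,T_a(\phi_mv)=D\,T_{\mathsf Sa}v.$$

Since $D$ is constant in space, we can apply this identity inductively to the formula of Step 1. Products of symbols become compositions, and powers of $D$ are equalized before taking sums. We obtain a polynomial network of fixed size that outputs $D$ and $D^sT_\tau u$, for a fixed integer $s$.

*Step 3: division.* Weight the law of $D$ by $D^{4s}$. This is a finite measure, and $x^{-s}$ belongs to its $L^4$ space. Compactly supported continuous piecewise linear functions are dense in that space. They are uniform limits of one-hidden-layer GELU networks, because $\operatorname{GELU}(bx)/b\to\max(x,0)$ uniformly as $b\to\infty$.

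Hence, for any $\delta>0$, some GELU network $\omega$ satisfies $\mathbb E|\omega(D)D^s-1|^4\le\delta^4$. It is independent of $N$ and $p$, because the law of $D$ is. Cauchy–Schwarz and the Gaussian fourth-moment bound give

$$\mathbb E\|\omega(D)D^sT_\tau u-T_\tau u\|^2\le\sqrt3\,\delta^2\,\mathbb E\|T_\tau u\|^2.$$

Let $\sigma_{\min}=\min_n\|\sigma(n)\|>0$. For the network with output $\omega(D)D^sT_\tau u$, the second term in (a) is at most

$$2\sigma_{\min}^{-2}\big(\|\tau-\sigma^{G_\square}\|_\infty^2+\sqrt3\,\delta^2\|\tau\|_\infty^2\big).$$

Choose $\tau$ and then $\delta$ to make this less than $\varepsilon/2$, and apply Lemma 13. ∎

### A.2 A supporting result

**Lemma 13 (Polynomials cost a fixed number of GELUs).** *Fix one of the input laws above and a network whose pointwise maps are composed of polynomials and GELU networks. Its output is a mean-square limit of outputs of networks with the same spectral layers and GELU networks as pointwise maps. Their width and depth depend only on the original architecture and polynomial degrees.*

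*Proof.* Let $\gamma$ denote GELU. The identity $\gamma(x)-\gamma(-x)=x$ passes a channel through a layer unchanged. A polynomial map is a composition of affine maps and squarings of selected coordinates. Replace each squaring by

$$q_\delta(x)=\frac{\gamma(\delta x)+\gamma(-\delta x)}{\delta^2\gamma''(0)},$$

which uses two units for every $\delta$.

The function $\gamma''$ is even and Schwartz. We have $q_\delta(0)=q_\delta'(0)=0$ and $q_\delta''(x)=2\gamma''(\delta x)/\gamma''(0)$. Hence $q_\delta\to x^2$ locally with all derivatives as $\delta\to0$. Each derivative is $O(1+x^2)$, uniformly for $\delta\le1$.

A spectral layer loses only finitely many derivatives. The modified outputs therefore converge uniformly for every smooth input, and they are bounded by a fixed polynomial in $\|u\|_{C^m}$ for some $m$. On a grid the same holds with the maximum norm. These norms of a Gaussian field have finite moments of all orders, so dominated convergence applies. ∎
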